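# When does guidance overshoot? A moment criterion for general mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strong guidance, the trajectory of a diffusion sampler can swing far outside the data before returning. Chidambaram, Gatmiry, Chen, Lee and Lu proved this for two intervals on the line, based a rule for choosing the guidance parameter $w$ on it, and suggested that it requires linearly separable classes. We show that the swing is governed instead by the lowest order $k$ at which the moments of the classes differ.

For compactly supported classes with distinct means, in any dimension, the mean trajectory swings to distance $\Theta(\sqrt w)$ whether or not the classes are separable. For $k\ge2$ and non-tangent convex hulls, a trajectory swings to distance $w^{1/k+o(1)}$ if the gradient flow of an explicit Hermite polynomial carries its initial noise to infinity, and only to $O(\ln w)$ if that flow traps it. In one dimension the probability of a swing tends to a universal constant, such as $0.159$ for $k=3$. For interlaced classes, the same flow gives the limiting weights of the generated modes.

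## 1 Introduction

Guidance [9, 10] is the standard way to strengthen the conditioning of a diffusion model. To sample from a class $\mu$ of a data distribution $p$, one drives the sampler with $1+w$ times the score of $\mu$ minus $w$ times the score of $p$.

Chidambaram et al. [8] analyzed this sampler for two classes supported on disjoint intervals. They found that for large $w$ the trajectory passes the target class, travels into the tails, and is pulled back. They used this *swing* to explain why strong guidance is sensitive to score errors. They also proposed choosing the largest $w$ for which the mean trajectory, projected on the difference of the class means, remains monotone. They observed the pullback on MNIST but not on ImageNet, and suggested that it should not occur in any direction when the classes are not linearly separable. We ask:

> *Which property of the data decides whether a guided trajectory swings, and how far?*

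**A motivating example.** Let the target class be $\mu=\frac34\delta_{-1}+\frac14\delta_3$, and let the other class be its mirror image. The classes are not separable, and they have the same mean and variance. Our results give the following picture as $w\to\infty$.

- **Some trajectories swing.** A fraction tending to $15.9\%$ reach distance $w^{1/3+o(1)}$ and end at $3$.
- **The others do not.** They stay within distance $O(\ln w)$ and end at $-1$.
- **The proportions are universal.** They are the same for any two distinct two-point distributions with equal means and variances. The number $0.159$ is the Gaussian tail beyond the largest zero of the Hermite polynomial $z^2-1$.

Throughout, we study the probability flow ODE with exact scores and infinite time horizon. The classes are compactly supported in $\mathbb R^d$, and they may overlap or lack densities. Our first result concerns the curve used by the monotonicity rule.

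**Theorem 1 (Distinct means, informal; see Theorem 4).** *If the class means differ, the projected mean trajectory rises to height $\Theta(\sqrt w)$ and then returns. Suppose further that the data lie in a ball of radius $B\ge1$, the classes have comparable weights, and their means are $\Omega(B)$ apart. Then the pullback first reaches size $B$ at $w=\Theta(B^2)$, with constants independent of the dimension.*

Separability therefore has no bearing on whether a pullback occurs, but the scale of the data matters. Replicating every pixel of an image dataset $n$ times changes the guided samples only by the same replication. It multiplies the guidance needed for a comparable pullback by $\Theta(n)$.

The means coincide for any data with a sign or rotation symmetry. Higher moments then take over.

**Theorem 2 (Matching moments, informal; see Theorem 5).** *Suppose that the moments of the classes first differ at order $k\ge2$ and that their convex hulls are not tangent. Let $H$ be the Hermite polynomial associated with the difference of the $k$-th moments. Seeds that escape under the gradient flow of $H$ swing to distance $w^{1/k+o(1)}$. Seeds that this flow traps stay within distance $O(\ln w)$.*

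Under a nondegeneracy condition that always holds in one dimension, almost every seed is of one of these two kinds. The same flow can be seen in the generated samples.

**Theorem 3 (Interlaced classes, informal; see Theorem 6).** *Suppose that the classes occupy $k+1$ alternating intervals on the line and share their first $k-1$ moments. As $w\to\infty$, the mass generated in each target interval tends to the Gaussian measure of an interval determined by the zeros of the Hermite polynomial $\mathrm{He}_{k-1}$. This limit does not depend on the true weight of the target interval.*

Section 6 deduces the resulting threshold for sensitivity to score errors in the tails.

### 1.1 Related work

**Comparison to Chidambaram et al. [8].** That work proves a lower bound of order $\ln w$ on the swing for two intervals on the line. We allow arbitrary dimension and geometry, prove upper as well as lower bounds, and identify cases with no polynomial swing. The construction in Section 6 is theirs.

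**Comparison to other analyses of overshoot.** Pavasovic et al. [13] study the overshoot of the mean for Gaussian mixtures. Jin et al. [12] and Cai et al. [5] describe an early stage in which guidance drives the trajectory toward an extrapolated mean. That mechanism is the case $k=1$ here. Other analyses of Gaussian models include [4, 14, 16]. To our knowledge, the exponents $1/k$, the Hermite flow and the universal probabilities are new.

**Densities and supports.** The density formula in Lemma 1 is due to Jiang and Ma [11] and is closely related to the Feynman–Kac weights of Skreta et al. [15]. Azangulov et al. [2] prove an entropy bound like (4), and convergence to the support, for the stochastic sampler. Cao et al. [6] prove convergence to the support for the ODE with convex classes.

**Moment matching.** Hermite expansions are the usual tool for comparing heavily smoothed measures with matching moments [7], and for describing zeros of solutions of parabolic equations [1]. Our order $k$ is analogous to the information exponent of Ben Arous et al. [3].

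## 2 Preliminaries and proof overview

### 2.1 Technical preliminaries

**Mixture models.** Let $\mu\ne\nu$ be probability measures whose supports $K_\mu,K_\nu$ lie in the ball of radius $B$ about the origin. The target class is $\mu$, and
$$p=\pi\mu+(1-\pi)\nu,\qquad 0<\pi<1,\qquad I=\ln(1/\pi).$$
We write $\bar\lambda$ for the mean of a measure $\lambda$, and $\gamma$ for the standard Gaussian measure and its density. The variable $G\sim\gamma$ is independent of everything else. Constants $c,C>0$ may change from line to line and never depend on $w$.

For $Y\sim\lambda$, let $\lambda_s=\gamma L_\lambda$ be the density of $sY+G$, and let $m_\lambda$ be the posterior mean:
$$L_\lambda(s,z)=\int e^{sz\cdot y-s^2|y|^2/2}\,\lambda(dy),\qquad m_\lambda(s,z)=\mathbb E[Y\mid sY+G=z].$$
Differentiation under the integral gives
$$\begin{gathered}\nabla\ln\lambda_s=sm_\lambda-z=-\mathbb E[G\mid sY+G=z],\\ \nabla m_\lambda=s\operatorname{Cov}(Y\mid sY+G=z),\qquad \partial_s\lambda_s+\nabla\cdot(m_\lambda\lambda_s)=0.\end{gathered}\tag{1}$$

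**Probability flow ODE.** Time runs over $t\in(-\infty,0)$, with $a=e^t$ and $b=\sqrt{1-a^2}$. Let $\lambda^{(t)}$ be the density of $aY+bG$. The guided ODE of [8], in the limit of infinite horizon, is
$$x'=x+(1+w)\nabla\ln\mu^{(t)}(x)-w\nabla\ln p^{(t)}(x),\qquad x(-\infty)=z_0\sim\gamma.$$
We call $z_0$ the *seed*, and we take $w\ge0$.

**Guidance.** Put $s=a/b$ and $z=x/b$. Since $ds/dt=a/b^3$ and $\nabla\ln\lambda^{(t)}=(am_\lambda-x)/b^2$, the ODE becomes
$$\dot z=m_\mu(s,z)+w\,g(s,z),\qquad g=m_\mu-m_p,\qquad z(0)=z_0.\tag{2}$$
The vector field is smooth and bounded, so solutions exist for all $s\ge0$. The position of the particle is $x(s)=z(s)/\sqrt{1+s^2}$. The output and the *swing* are
$$X=\lim_{s\to\infty}x(s),\qquad A_w(z_0)=\sup_{s\ge0}|x(s)|.$$
Multiplying the data by a constant $\kappa>0$ replaces $z(s)$ by $z(\kappa s)$, and hence $X$ by $\kappa X$.

### 2.2 Intuition for the swing

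While $s|z|$ is small, the particle sees only low-order moments of the data. If these first differ at order $k$, then $g\approx s^{k-1}\nabla H(z)$ for a Hermite polynomial $H$ of degree $k$. In the time variable $r=ws^k/k$, the particle therefore follows the gradient flow of $H$.

If the flow settles at a local maximum, the particle stays bounded until $s$ is a small constant. Otherwise the particle runs outward until the approximation fails, at $|z|\approx1/s$. For $k\ge3$ the flow blows up in finite time, so this happens at $s\approx w^{-1/k}$. For $k=1$ and $k=2$ the growth is linear and exponential, respectively, and both give $s=w^{-1/2+o(1)}$.

The upper bound must exclude much longer excursions afterwards. We show that far from the data, each unit of distance traveled under guidance lowers the log-odds of the wrong class by a constant times $s$. Once these odds are below $1/w$, guidance has bounded speed.

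## 3 Mixtures with distinct means

For a unit vector $u$, let $M_u(s)=\mathbb E[u\cdot x(s)]$ and $M_u^+=\max\{0,\mathbb E[u\cdot X]\}$. The *pullback* is
$$\mathrm{pb}_w(u)=\sup_sM_u(s)-M_u^+.$$
Since $M_u(0)=0$, a monotone curve has zero pullback. Put $D=|\bar\mu-\bar p|$.

**Theorem 4 (Pullback of the mean trajectory).**

(a) *For all classes and all $w,s$, we have $|\mathbb Ex(s)-a\,\mathbb EX|\le b\sqrt{9wI/2}$. Consequently*
$$\mathrm{pb}_w(u)\le\sqrt{(M_u^+)^2+9wI/2}-M_u^+.$$

(b) *If $D>0$, $u=(\bar\mu-\bar p)/D$ and $w\ge\max\{100B^2/D^2,\,B^{-2}\}$, then*
$$\mathrm{pb}_w(u)\ge\frac{D\sqrt w}{5B}-B.$$

*In particular, for $B\ge1$, the least $w$ with $\mathrm{pb}_w(u)\ge B$ lies between $2B^2/(9I)$ and $100B^4/D^2$.*

Part (b) applies even if the other class completely surrounds the target. We prove the theorem at the end of the section.

### 3.1 Reformulating the ODE

Let $q_s$ be the density of $z(s)$, and define the energy $J=w^2\int_0^\infty\sigma|g(\sigma,z(\sigma))|^2d\sigma$.

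**Lemma 1 (Density formula [11]).** *Along every trajectory,*
$$\ln\frac{q_s}{\mu_s}=w\ln\frac{\mu_s}{p_s}-w(1+w)\int_0^s\sigma|g|^2d\sigma.\tag{3}$$
*Consequently*
$$q_s\le e^{wI}\mu_s,\qquad \mathrm{KL}(q_s\|\mu_s)\le wI,\qquad \mathbb EJ\le wI.\tag{4}$$

*Proof.* The densities $q_s,\mu_s,p_s$ solve continuity equations with velocities $m_\mu+wg$, $m_\mu$ and $m_\mu-g$. Along (2), therefore,
$$\begin{aligned}\tfrac d{ds}\ln q_s&=-\nabla\cdot m_\mu-w\nabla\cdot g,\\ \tfrac d{ds}\ln\mu_s&=-\nabla\cdot m_\mu+wg\cdot\nabla\ln\mu_s,\\ \tfrac d{ds}\ln p_s&=-\nabla\cdot m_\mu+\nabla\cdot g+(1+w)g\cdot\nabla\ln p_s.\end{aligned}$$
Combine these with coefficients $1,-(1+w),w$ and use $\nabla\ln(\mu_s/p_s)=sg$. All three densities equal $\gamma$ at $s=0$, so we obtain (3). The first two bounds in (4) follow from $\mu_s/p_s\le e^I$. For the third, take expectations in (3) and use $\mathrm{KL}\ge0$. ∎

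**Lemma 2 (Return to the support).** *The output $X$ exists and lies in $K_\mu$ almost surely. Moreover, for $s>0$,*
$$X-\frac{z(s)}s=\int_s^\infty\frac{\nabla\ln\mu_\sigma(z(\sigma))}{\sigma^2}\,d\sigma+\Xi(s),\qquad|\Xi(s)|\le\frac{\sqrt{J/2}}s.\tag{5}$$

*Proof.* By (1) and (2), $\frac d{ds}(z/s)=s^{-2}\nabla\ln\mu_s+wg/s$. Cauchy–Schwarz bounds $\int_s^\infty w|g|\,d\sigma/\sigma$ by $\sqrt{J/2}/s$. By (1) and (4), $\mathbb E|\nabla\ln\mu_s(z(s))|\le e^{wI}\sqrt d$. Hence $z(s)/s$ converges almost surely and in $L^1$, and (5) holds. The law of $z(s)/s$ is at most $e^{wI}$ times that of $Y+G/s$ with $Y\sim\mu$. So the law of $X$ is at most $e^{wI}\mu$. ∎

### 3.2 Analyzing the guided ODE

The next lemma shows that the initial push lasts until $s$ is of order $w^{-1/2}$. We argue in expectation, which keeps the constants free of the dimension.

**Lemma 3 (Initial push).** *Under the hypotheses of Theorem 4(b), $M_u(s_1)\ge D\sqrt w/(5B)$ at $s_1=1/(4B\sqrt w)$.*

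*Proof.* Let $\Delta(s)=\mathbb E|z(s)-z_0|$ and $g_0=\bar\mu-\bar p$. Posterior covariances are positive semidefinite with trace at most $B^2$. By (1), the maps $m_\mu,m_p,g$ are thus $sB^2$-Lipschitz in $z$, and $\|\nabla g\|_F\le2sB^2$.

The mean of $m_\lambda$ under $\lambda_s$ is $\bar\lambda$. Comparing $z(s)$ and $z_0$ with $z_0+sY$ gives
$$|\mathbb Eg(s,z(s))-g_0|\le2sB^2(\Delta(s)+sB),\qquad|\mathbb Eg(s,z_0)-g_0|\le2s^2B^3.\tag{6}$$
The Gaussian Poincaré inequality then gives $\mathbb E|g(s,z_0)|\le D+2s^2B^3+2sB^2$.

Let $s\le s_1$. The hypothesis on $w$ and the bound $D\le2B$ imply
$$B\le wD/50,\qquad 2s^2B^3\le D/400,\qquad 2sB^2\le D/20.$$
Therefore $\dot\Delta\le1.1\,wD+wsB^2\Delta$. Gronwall's inequality yields $\Delta(s)\le1.1\,e^{1/32}wDs$, so $\Delta(s)+sB\le1.2\,wDs$. By (6), $|\mathbb Eg(s,z(s))-g_0|\le0.15\,D$. Integrating (2),
$$\mathbb E[u\cdot z(s_1)]\ge s_1(0.85\,wD-B)\ge0.83\,wDs_1.$$
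Finally $s_1\le1/4$, so $(1+s_1^2)^{-1/2}\ge0.97$. ∎

*Proof of Theorem 4.* For a unit vector $v$, (1) and Jensen's inequality give $\int e^{\beta v\cdot\nabla\ln\mu_s}\mu_s\le e^{\beta^2/2}$ for all $\beta$. The Donsker–Varadhan inequality and (4) then give $|\mathbb E\nabla\ln\mu_s(z(s))|\le\sqrt{2wI}$. Taking expectations in (5),
$$|\mathbb EX-\mathbb Ez(s)/s|\le\big(\sqrt{2wI}+\sqrt{wI/2}\big)/s.$$
Multiplying by $a=bs$ proves the first claim of (a). The second follows by Cauchy–Schwarz, since $a^2+b^2=1$. Part (b) follows from Lemma 3 and $|X|\le B$. ∎

## 4 Mixtures with matching moments

Let $k\ge1$ be the lowest degree of a polynomial whose integrals against $\mu$ and $\nu$ differ, and put $\bar k=\max\{k,2\}$. Define
$$P(\theta)=\frac1{k!}\int(\theta\cdot y)^k\,(\mu-p)(dy),\qquad H(z)=\mathbb E\,P(z+iG).$$
Then $P$ is a nonzero form of degree $k$, and $H$ is the real Hermite polynomial with leading part $P$. In one dimension, $H$ is a multiple of $\mathrm{He}_k$.

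The *Hermite flow* is $Z'(r)=\nabla H(Z)$ with $Z(0)=z_0$, on its maximal interval of existence. We distinguish two sets of seeds.

- A seed is **escaping**, written $z_0\in\mathcal E$, if along some sequence of times $|Z|\to\infty$ while $P(Z/|Z|)$ stays above a positive constant.
- A seed is **trapped**, written $z_0\in\mathcal T$, if $Z$ enters a bounded component of $\{H>h\}$ for some regular value $h$ of $H$.

Our sharpest upper bounds use a geometric assumption.

**Assumption 1 (Non-tangent hulls).** *For every unit vector $u$, no point maximizes $y\mapsto u\cdot y$ over both $\operatorname{conv}K_\mu$ and $\operatorname{conv}K_\nu$.*

This holds if the hulls are disjoint, or if one lies in the interior of the other. On the line it says that the supports have different minima and different maxima.

**Theorem 5 (Size of the swing).**

(a) *For all classes, $\mathbb EA_w\le C\sqrt w$ for $w\ge1$.*

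(b) *For all classes and every $z_0\in\mathcal E$, there is $c>0$ such that, for large $w$,*
$$A_w(z_0)\ge c\,w^{1/\bar k}\quad(k\ne2),\qquad A_w(z_0)\ge c\sqrt{w/\ln w}\quad(k=2).$$

(c) *Under Assumption 1, every seed satisfies $A_w(z_0)\le w^{1/\bar k+o(1)}$, and every $z_0\in\mathcal T$ satisfies $A_w(z_0)=O(\ln w)$.*

Lemma 6 describes $\mathcal E$ and $\mathcal T$. Section 4.3 shows that (c) can fail without Assumption 1.

### 4.1 Reformulating the ODE

Write $\langle z\rangle=1+|z|$, and use the time variable $r=ws^k/k$.

**Lemma 4 (Hermite approximation).** *While $s\langle z\rangle\le1$,*
$$\frac{dz}{dr}=\nabla H(z)+e_1+e_2,\qquad|e_1|\le Cs\langle z\rangle^k,\qquad|e_2|\le\frac B{ws^{k-1}}.\tag{7}$$
*As $w\to\infty$, we have $e_2\to0$ uniformly on $r\ge r_0$ for each $r_0>0$. For each seed, $z\to Z$ uniformly on compact subintervals of the lifetime of $Z$.*

*Proof.* Expand
$$e^{sz\cdot y-s^2|y|^2/2}=\sum_js^jh_j(z,y),\qquad h_j=\frac{\mathbb E((z+iG)\cdot y)^j}{j!}.$$
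The polynomial $h_j$ is homogeneous of degree $j$ in $y$. It satisfies $\nabla_zh_j=y\,h_{j-1}$, and $|h_j|\le(C\langle z\rangle)^j/\sqrt{j!}$ for $|y|\le B$. By the definition of $m_p$,
$$g=\frac1{L_\mu}\int(y-m_p)\,e^{sz\cdot y-s^2|y|^2/2}\,(\mu-p)(dy).$$
All terms of degree less than $k$ in $y$ integrate to zero, and $\int h_k\,d(\mu-p)=H(z)$. Also $1/L_\mu=1+O(s\langle z\rangle)$. Hence
$$g=s^{k-1}\nabla H(z)+O\big((s\langle z\rangle)^k\big).$$
Dividing (2) by $dr/ds=ws^{k-1}$ gives (7).

For $r\ge r_0$ we have $ws^{k-1}\ge w^{1/k}(kr_0)^{1-1/k}\to\infty$. On a bounded interval of $r$, while $z$ is bounded, $\int(|e_1|+|e_2|)\,dr=O(w^{-1/k})$. Gronwall's inequality gives the convergence. ∎

Next we show that escape is stable under perturbation. For $\eta>0$, let $\mathcal C_\eta=\{z\ne0:P(z/|z|)>\eta\}$.

**Lemma 5 (Invariant cones).** *Let $\eta>0$ be a regular value of $P$ on the unit sphere. There is $\delta>0$ such that a curve with $|z'-\nabla P(z)|\le\delta|z|^{k-1}$ that starts in $\mathcal C_\eta$ stays in $\mathcal C_\eta$ and satisfies $|z|'\ge\frac\eta2|z|^{k-1}$.*

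*Proof.* Write $\omega=z/|z|$, and let $\nabla_S$ be the spherical gradient. By homogeneity,
$$|z|'\ge(kP(\omega)-\delta)|z|^{k-1},\qquad P(\omega)'\ge|z|^{k-2}\,|\nabla_SP(\omega)|\,\big(|\nabla_SP(\omega)|-\delta\big).$$
Choose $\delta\le\eta/2$ smaller than $|\nabla_SP|$ on the compact level set $\{P(\omega)=\eta\}$. ∎

**Lemma 6 (Escaping and trapped seeds).**

1. *If $P$ takes a positive value, then $\gamma(\mathcal E)>0$. If in addition $k\le2$, then $\gamma(\mathcal E)=1$.*
2. *If $P$ is negative on the unit sphere, then $\mathcal T=\mathbb R^d$.*
3. *If $\nabla P\ne0$ on the unit sphere, every unbounded trajectory is escaping. If also all critical points of $H$ are nondegenerate, then $\gamma(\mathcal E\cup\mathcal T)=1$. Both conditions hold when $d=1$.*

*Proof.* (1) Choose a regular value $\eta>0$ with $\mathcal C_\eta\ne\emptyset$. Since $\nabla H-\nabla P=o(|z|^{k-1})$, Lemma 5 shows that $\mathcal C_\eta\cap\{|z|>N\}\subset\mathcal E$ for large $N$. For $k=1$ the flow is a translation along $\nabla P$. For $k=2$ it is linear, and almost every trajectory aligns with the top eigenspace.

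(2) All superlevel sets of $H$ are bounded.

(3) For large $|z|$ we have $|\nabla H|\ge c|z|^{k-1}$. Along the flow, $H$ increases at rate $|\nabla H|$ per unit of arc length. Hence $H(Z)\ge c|Z|^k-C$, so unbounded trajectories are escaping. If all critical points are nondegenerate, each bounded trajectory converges to one of them. By the stable manifold theorem, for almost every such seed the limit is a strict local maximum, and then the seed is trapped. ∎

### 4.2 Analyzing the guided ODE

We first follow an escaping seed until the Hermite approximation fails.

**Lemma 7 (Escape).** *Let $z_0\in\mathcal E$. There are constants $c_1,r_0,C>0$ such that, for large $w$, the trajectory reaches $|z|=c_1/s$ at a time $r_*\ge r_0$ with*
$$r_*\le C\sqrt w\quad(k=1),\qquad r_*\le C\ln w\quad(k=2),\qquad r_*\le C\quad(k\ge3).$$

*Proof.* By Sard's theorem, there is a regular value $\eta>0$ such that $Z$ visits $\mathcal C_\eta$ arbitrarily far from the origin. Take $\delta$ from Lemma 5. Choose $N\ge1$ and $c_1\le1/2$ such that
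$$|\nabla H-\nabla P|+|e_1|\le\tfrac\delta2|z|^{k-1}\quad\text{whenever }N\le|z|\le c_1/s.$$
Pick $r_0>0$ with $Z(r_0)\in\mathcal C_\eta$ and $|Z(r_0)|>N$. By Lemma 4, for large $w$ the guided trajectory has the same two properties at time $r_0$, and it satisfies $|z|<c_1/s$ there. Also $|e_2|\le\delta/2$ from then on.

Lemma 5 now gives $|z|'\ge\frac\eta2|z|^{k-1}$ until the first time $r_*$ at which $|z|=c_1/s$. For $k\ge3$, this inequality forces blow-up in bounded time, so $r_*\le C$. For $k=2$, it gives $e^{\eta(r_*-r_0)/2}\le c_1/s\le C\sqrt w$. For $k=1$, it gives $\frac\eta2(r_*-r_0)\le c_1w/r_*$. ∎

For the upper bound, introduce the log-odds of the wrong class and the difference of the posterior means:
$$\ell=\ln\frac{(1-\pi)L_\nu}{\pi L_\mu},\qquad n=m_\nu-m_\mu,\qquad\phi=\frac{e^\ell}{1+e^\ell}.$$
Then $g=-\phi n$, $\nabla\ell=sn$ and $|\partial_s\ell-z\cdot n|\le sB^2$. Along a trajectory, therefore,
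$$\tfrac d{ds}|z|\le B+w\phi|n|,\qquad\dot\ell\le z\cdot n+3sB^2-ws\phi|n|^2.\tag{8}$$

**Lemma 8 (Far field).** *Under Assumption 1, there is $c_0>0$ with the following property. For every $\eta>0$ there is $R$ such that $|z|\ge R(s+1/s)$ implies*
$$|n|\ge c_0,\qquad z\cdot n+3sB^2\le\ell/s+\eta|z|.$$

*Proof.* Let $u=z/|z|$ and $h_\lambda(u)=\max_{y\in K_\lambda}u\cdot y$ for $\lambda\in\{\mu,\nu\}$. Fix $\eta'>0$. By compactness, the balls of radius $\eta'/2$ centered in $K_\lambda$ have $\lambda$-mass at least some $c'>0$. Therefore
$$\ln L_\lambda\ge s|z|\,(h_\lambda(u)-\eta'/2)-s^2B^2/2+\ln c'.$$
The function $\ln L_\lambda$ is convex in $z$ and nonpositive at $z=0$, so $\ln L_\lambda\le sz\cdot m_\lambda$. Since $s|z|\ge R(1+s^2)$, for large $R$ we obtain
$$h_\lambda(u)-\eta'\le\frac{\ln L_\lambda}{s|z|}\le u\cdot m_\lambda\le h_\lambda(u).\tag{9}$$
By Assumption 1 and compactness, there are $c_0,\eta_0>0$ such that points of the two hulls which maximize a common unit linear functional up to an error $\eta_0$ are at least $c_0$ apart. For $\eta'\le\eta_0$ this gives $|n|\ge c_0$.

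Applying (9) to both classes gives $z\cdot n\le\ell/s+\eta'|z|+C/s$. Take $\eta'\le\eta/2$, and enlarge $R$ so that $C/s+3sB^2\le\eta|z|/2$. ∎

**Lemma 9 (Excursions are short).** *Under Assumption 1, for all $\varepsilon\in(0,\frac12]$ and $N\ge1$ there is $C$ with the following property. If $w\ge e$, $0<s_1\le1$ and $|z(s_1)|\le N/s_1$, then*
$$\sup_{s\ge s_1}|x(s)|\le C\,s_1^{-1-\varepsilon}\ln w.$$

*Proof.* Apply Lemma 8 with $\eta=c_0\varepsilon$, taking $R\ge N$. Whenever $|z|\le R(s+1/s)$, the claimed bound is immediate. Otherwise let $s_2\in[s_1,s)$ be the last earlier time with $|z|=R(s_2+1/s_2)$. On $[s_2,s]$ define
$$\psi=\max\{\ell+\ln w,\,0\},\qquad V=|z|+\frac\psi{c_0s}.$$
Where $\psi>0$, we have $\ell\le\psi$. So (8) and Lemma 8 give
$$\frac d{ds}\frac\psi s=\frac{\dot\ell}s-\frac\psi{s^2}\le\frac{\eta|z|}s-c_0w\phi|n|.$$
The last term cancels the guidance term in the bound on $\frac d{ds}|z|$, and hence $\dot V\le B+\varepsilon V/s$. Where $\psi=0$, we have $w\phi\le1$ and, almost everywhere, $\dot\psi=0$. There $\dot V\le3B$.

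Thus $\dot V\le3B+\varepsilon V/s$ almost everywhere. Integrating,
$$V(s)\le(s/s_2)^\varepsilon V(s_2)+6Bs.$$
Since $|\ln L_\lambda|\le sB|z|+s^2B^2/2$, we have $\ell\le C(1+s_2^2)$ at time $s_2$. So $V(s_2)\le C(s_2+s_2^{-1}\ln w)$. It follows that
$$|z(s)|\le Cs+Cs^\varepsilon s_1^{-1-\varepsilon}\ln w.$$
Divide by $\sqrt{1+s^2}$. ∎

We now combine these lemmas.

*Proof of Theorem 5.* (a) For $s\le1/w$ we have $|z(s)|\le|z_0|+3B$. For larger $s$, put $\Lambda=\sqrt{8wI}$ and
$$f(\sigma)=\big(|\nabla\ln\mu_\sigma(z(\sigma))|-\Lambda\big)_+.$$
Multiplying (5) by $a\le\min\{s,1\}$ gives, for all $s\ge1/w$,
$$|x(s)|\le B+\sqrt{J/2}+\Lambda+\int_{1/w}^\infty f(\sigma)\,\frac{\min\{\sigma,1\}}{\sigma^2}\,d\sigma.$$
By (1), (4) and Jensen's inequality,
$$\mathbb Ef(\sigma)\le e^{wI}\,\mathbb E(|G|-\Lambda)_+\le Ce^{wI-\Lambda^2/4}=Ce^{-wI}.$$
The integral therefore has bounded expectation. Together with $\mathbb EJ\le wI$, this proves (a).

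(b) The time in Lemma 7 corresponds to $s_*=(kr_*/w)^{1/k}\to0$. At that time $|x|=(1-o(1))\,c_1/s_*$. Insert the three bounds on $r_*$.

(c) If $k=1$, take $s_1=w^{-1/2}$. On $[0,s_1]$ we have $|z|\le|z_0|+3B\sqrt w$. If $k\ge2$, fix a positive $r_1$ in the lifetime of $Z$ and take $s_1=(kr_1/w)^{1/k}$. By Lemma 4, $z$ is bounded on $[0,s_1]$ uniformly in large $w$. In both cases Lemma 9, with $\varepsilon$ arbitrarily small, gives $A_w\le w^{1/\bar k+o(1)}$.

Finally, let $z_0\in\mathcal T$, and suppose that $Z(r_0)$, with $r_0>0$, lies in a bounded component $U$ of $\{H>h\}$. On $\partial U$ we have $|\nabla H|\ge c_2>0$. Choose a constant $s_1$ so small that $s_1\langle z\rangle\le1$ and $|e_1|<c_2/2$ on $\overline U$ for $s\le s_1$.

For large $w$, Lemma 4 shows that $z$ is bounded up to time $r_0$, lies in $U$ at that time, and has $|e_2|<c_2/2$ afterwards. By (7), $H(z)$ is strictly increasing whenever $z\in\partial U$ and $s\le s_1$. So $z$ stays in $U$ until $s=s_1$. Lemma 9 with this constant $s_1$ gives $A_w=O(\ln w)$. ∎

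### 4.3 Examples

**Concentric circles.** For uniform measures on two concentric circles, $k=2$. Guidance toward the outer circle swings almost every seed to distance $w^{1/2+o(1)}$. Guidance toward the inner circle traps every seed.

**Interlaced polygons.** For $k\ge2$, let $\mu$ be uniform on the $k$-th roots of unity in $\mathbb C=\mathbb R^2$, and let $\nu$ be its rotation by half the angle between adjacent roots. The case $k=2$ is XOR. Assumption 1 holds, and $H=P$ is a positive multiple of $\operatorname{Re}z^k$.

The Hermite flow conserves $\operatorname{Im}z^k$, and its bounded trajectories tend to $0$. By Lemma 6(3), almost every seed escapes, and so swings to distance $w^{1/k+o(1)}$. By symmetry, however, the mean trajectory is identically zero. The monotonicity rule accepts every $w$.

**The line.** For $k\ge2$, let $\xi$ be the largest zero of $\mathrm{He}_{k-1}$. The Hermite flow is $Z'=c\,\mathrm{He}_{k-1}(Z)$, where $c$ has the sign of the difference of the $k$-th moments. Under Assumption 1, the limiting probability of a polynomial swing is as follows.

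| Order | Probability | First values |
|---|---|---|
| $k$ odd | $\mathbb P(G>\xi)$ | $0.159$ for $k=3$; $0.0098$ for $k=5$ |
| $k$ even, target moment larger | $\mathbb P(\lvert G\rvert>\xi)$ | $1$ for $k=2$; $0.083$ for $k=4$ |
| $k$ even, target moment smaller | $0$ | |

**Assumption 1 cannot be dropped.** Let $p$ be uniform on $[-1,1]$, let $\pi=\frac12$, and let $d\mu/dp=F=1+\frac12\mathrm{Leg}_k$, where $\mathrm{Leg}_k$ is the Legendre polynomial of degree $k\ge3$. Regard $g$ as a function of $s$ and $\theta=sz$.

At $s=0$ we have $L_\mu/L_p=1+\frac12\prod_{j<k}i_{j+1}(\theta)/i_j(\theta)$, where the $i_j$ are the modified spherical Bessel functions. The $j$-th factor is the mean of the density proportional to $e^{\theta y}(1-y^2)^j$. It is therefore positive with positive derivative for $\theta>0$, so $g>0$ there.

As $\theta\to\infty$, the posterior law of $\theta(1-Y)$ under $p$ tends to a standard exponential, with convergence of moments, uniformly for $s\le1$. Since $g=\operatorname{Cov}(Y,F(Y))/\mathbb EF(Y)$ under this posterior, $\theta^2g\to F'(1)/F(1)>0$. Hence $g\ge c/\theta^2$ for $\theta\ge c_1$ and small $s$.

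A seed escaping to the right reaches $\theta=c_1$ at a time $s_*\asymp w^{-1/k}$. On $[s_*,2s_*]$ it then satisfies $\dot\theta\ge cws/\theta^2$. So $\theta(2s_*)^3\ge cws_*^2$, and $A_w\ge cw^{(k+1)/(3k)}$. This exponent exceeds $1/k$.

**Finite horizons.** A sampler with finite horizon $T$ starts at a positive value of $s$. Lemma 9 then bounds its swing by $O(\ln w)$ for fixed $T$ and seed, which matches the lower bound of [8]. The proofs of Theorem 5(b) and (c) apply unchanged if $T$ grows with $w$ so that $we^{-kT}\to0$.

## 5 Interlaced mixtures on the line

We now show that the Hermite flow can determine where the samples end. Let $d=1$ and $k\ge2$. Let $\xi_1<\dots<\xi_{k-1}$ be the zeros of $\mathrm{He}_{k-1}$. Set $\xi_j=-\infty$ for $j\le0$ and $\xi_j=+\infty$ for $j\ge k$.

**Theorem 6 (Universal mode weights).** *Suppose that $K_\mu\cup K_\nu$ is covered by disjoint compact intervals $J_0<\dots<J_k$, which alternately meet only $K_\mu$ and only $K_\nu$. Suppose also that $\mu$ and $\nu$ share their first $k-1$ moments. If $J_j$ meets $K_\mu$, then*
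$$\lim_{w\to\infty}\mathbb P(X\in J_j)=\mathbb P(\xi_{j-1}<G<\xi_{j+1}).$$
*Up to a null set, the escaping seeds are those that end in $J_0$ or $J_k$ for all large integers $w$.*

Shrink the intervals so that their endpoints lie in the supports. Let $c_j$ be the midpoint of the gap between $J_{j-1}$ and $J_j$.

Integrating $\prod_j(y-c_j)$ against $\mu-\nu$ shows that the $k$-th moments differ. It also shows that $H$ is a positive multiple of $\mathrm{He}_k$ if $J_k$ meets $K_\mu$, and a negative multiple otherwise. The function
$$F(s,z)=s^{-k}(L_\mu-L_p)(s,z)$$
is entire, and $F(0,\cdot)=H$.

**Lemma 10 (Barriers).** *The function $F(s,\cdot)$ has exactly $k$ real zeros $\zeta_1(s)<\dots<\zeta_k(s)$, all simple. They are $C^1$ on $[0,\infty)$, with $|\zeta_j'|\le C$ and $\zeta_j(s)/s\to c_j$. For $s>0$, the field $g$ at $\zeta_j(s)$ points into $\{F>0\}$ and satisfies $|g|\ge c\min\{s,1\}^{k-1}$.*

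*Proof.* For $s>0$, $F(s,\cdot)$ is the Laplace transform of a measure with $k$ sign changes. It therefore has at most $k$ real zeros, counted with multiplicity. This is Laguerre's rule of signs: multiplying by $e^{-szc_j}$ and differentiating removes one sign change, and Rolle's theorem applies.

On the other hand, $\mu_s-p_s$ is orthogonal to all polynomials of degree less than $k$, so it changes sign at least $k$ times. There are thus exactly $k$ simple zeros, as there are at $s=0$. The implicit function theorem makes them $C^1$.

At a zero, $g=s^{k-1}\partial_zF/L_p$. This gives the direction of $g$, and it gives both bounds on compact intervals of $s$.

As $s\to\infty$, the sign of $F(s,sy)$ is eventually positive if $y$ is closer to $K_\mu$, and negative if $y$ is closer to $K_\nu$. Hence $\zeta_j(s)/s\to c_j$. Along $\zeta_j$, the posterior means $m_\mu$ and $m_\nu$ then converge to the two ends of the gap, so $|n|$ tends to a positive limit. Since $\phi=1-\pi$ on this curve, $|g|$ is bounded below. Finally $\zeta_j'=-\partial_s\ell/(sn)=O(1)$. ∎

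*Proof of Theorem 6.* Put $\zeta_0=-\infty$, $\zeta_{k+1}=+\infty$ and $U_j(s)=(\zeta_j(s),\zeta_{j+1}(s))$. Then $F>0$ on $U_j(s)$ exactly when $J_j$ meets $K_\mu$. Fix such a $j$ and a seed in $(\xi_{j-1},\xi_{j+1})$.

The zeros of $\mathrm{He}_k$ and $\mathrm{He}_{k-1}$ interlace. So for $0<j<k$, the Hermite flow converges to the local maximum $\xi_j\in U_j(0)$. For $j=0$ or $j=k$, it escapes through $U_j(0)$. In either case $Z(r_0)\in U_j(0)$ for some $r_0>0$. By Lemma 4, for large $w$ we have $z\in U_j(s)$ at time $r_0$.

From then on, Lemma 10 gives $w|g|\ge cw^{1/k}$ on the boundary of $U_j(s)$, with $g$ pointing inward. This dominates both $m_\mu$ and the speed of the boundary. Hence $z(s)\in U_j(s)$ for all later $s$.

The output therefore lies between the midpoints of the gaps adjacent to $J_j$, with no constraint on the outer side if $j=0$ or $j=k$. It also lies in $K_\mu$ almost surely, by Lemma 2, so it lies in $J_j$. The intervals $(\xi_{j-1},\xi_{j+1})$ for these $j$ partition the line up to finitely many points. Both claims follow. ∎

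Two distinct two-point distributions with the same mean and variance have interlaced atoms. Theorems 5 and 6 with $k=3$ therefore give the motivating example.

## 6 Impact of score estimation error

Chidambaram et al. [8] derail the sampler by replacing both scores with $-x$ outside a radius $R$. The guided drift vanishes there, so the particle stops on reaching that radius. Theorem 5 determines when errors of this kind matter.

**Corollary 1.** *Let $0<\alpha<1/\bar k$.*

(a) *With $R=w^\alpha$, the modified scores have squared errors at most $Ce^{-R^2/4}$ in $L^2(\mu^{(t)})$ and $L^2(p^{(t)})$, respectively, at every time. With probability at least $\gamma(\mathcal E)-o(1)$, the output has norm $R$.*

(b) *Under Assumption 1, let $\alpha'>1/\bar k$. Any modification of the scores outside radius $w^{\alpha'}$ leaves the output unchanged with probability $1-o(1)$. If $P$ is negative on the unit sphere, this holds for every $\alpha'>0$.*

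*Proof.* Let $\lambda\in\{\mu,p\}$ and $x=aY+bG$ with $Y\sim\lambda$. The error at $x$ is $|am_\lambda-a^2x|/b^2\le(2B+|G|)/b^2$. If $|x|\ge R\ge B+1$, then $|G|\ge R-B$ and $1/b\le|G|$. So the squared $L^2$ error is at most
$$\mathbb E\big[(2B+|G|)^2|G|^4;\ |G|\ge R-B\big]\le Ce^{-R^2/4}.$$
The remaining claims follow from Theorem 5(b), (c) and Lemma 6(2). ∎

Thus, under Assumption 1 and when $P$ takes a positive value, this construction with error $\varepsilon$ begins to derail the sampler at $w=(\ln(1/\varepsilon))^{\bar k/2+o(1)}$. The corollary makes no claim about errors placed near the data.

## 7 Conclusion

The swing of the guided ODE is decided at high noise, by the first moment that distinguishes the target class from the rest of the data. Separability is not needed. The monotonicity rule detects the swing whenever the means differ and $w$ is large enough. However, the guidance needed for a pullback comparable to the data grows quadratically with the scale of the data, and the rule can miss the swing entirely for symmetric classes.

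The dependence on scale is a possible explanation for the difference between MNIST and ImageNet observed in [8]. We have not run experiments, and our theorems concern exact scores.

Two questions remain open. When $P$ is nonpositive but vanishes somewhere on the sphere, higher moments enter, and we do not know which exponents can occur. For the stochastic sampler, the Hermite flow should be replaced by a diffusion, whose escape probabilities we have not determined.
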